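# Adversarial Examples without Cryptography: A Sharp Threshold in Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Some classification tasks have a robust classifier but no efficient one. For efficiently samplable data, the known examples rest on cryptography. We identify the assumption that is actually needed. Suppose that a perfect classifier exists at $L^p$ radius $R$ in dimension $d$, and that we want an efficient one at radius $R/d^\alpha$. Let $\kappa=\max\{1/2,1/p\}$.

First, we prove that for $\alpha<\kappa$ such a classifier always exists if and only if propositional logic has polynomial-size Craig interpolants. Worst-case hardness of $NP\cap coNP$ against circuits is therefore enough to force adversarial examples. Second, we show that for $\alpha\ge\kappa$ it always exists if and only if there are no one-way functions. Finally, we find the same threshold in learning. Below $\kappa$, improper robust learning of circuits takes polynomial time if and only if $NP=RP$. From $\kappa$ onwards, it is equivalent to ordinary PAC learning.

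## 1 Introduction

One proposed explanation for adversarial examples is computational: a robust classifier may exist and still be too expensive to evaluate or to learn (Bubeck et al., 2018a,b; Degwekar et al., 2019). For efficiently samplable data and unrestricted polynomial-size models, the known separations rest on cryptographic assumptions. Degwekar et al. (2019) proved a "win-win" converse, by which hard tasks yield one-way functions. As they point out, it requires a single efficient attack that defeats every classifier. The standard definition of robustness has no such requirement. This leaves open whether cryptography is needed and, if not, what is. We answer this question for perfectly separable tasks in three steps. The answer depends on the factor $d^\alpha$ of radius that the efficient classifier may give up.

First, we prove that *for $\alpha<\max\{1/2,1/p\}$, efficient robust classifiers always exist if and only if Craig interpolants always have polynomial size*. This is our main result. Interpolation is a worst-case notion, and its failure is not known to imply any form of cryptography. Nevertheless, its failure gives tasks on which clean classification is easy, while every efficient classifier is reduced to guessing by an efficient attack tailored to it.

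Second, we show that *for $\alpha\ge\max\{1/2,1/p\}$, cryptography is necessary*, with no assumption on the attacker. The two results together cover every exponent $\alpha$.

Finally, we consider tasks that do have a small robust classifier, and ask whether it can be learned. *Below the threshold, robust learning is $NP$-hard even if the learner may output any circuit.* At and above the threshold, it is exactly as hard as learning without robustness.

In short, cryptography is the right explanation only when the gap between the ideal radius and the efficiently achievable one is about $\sqrt d$ or more (for $p\ge2$). Smaller gaps already follow from worst-case complexity.

## 2 Background and Formalization

Throughout, $p\ge 1$ is rational or $\infty$, $\alpha>0$ is rational, and $\kappa=\max\{1/2,1/p\}$. Constants and polynomials may depend on $p$ and $\alpha$.

**Tasks and Robustness.** As in Marro and Lombardi (2023), inputs have fixed precision. Let $X=([0,1]\cap2^{-b}\mathbb Z)^d$ and $B(x,\varepsilon)=\{z\in X:\|z-x\|_p\le\varepsilon\}$. Efficient classifiers are Boolean circuits of fan-in two, whose size counts inputs and gates. On $X$, circuits and ReLU networks with rational weights simulate each other with polynomial overhead.

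**Definition 2.1 (Robust Accuracy).** For a distribution on $X\times\{0,1\}$ and a classifier $f:X\to\{0,1\}$,
$$\mathrm{acc}_\varepsilon(f)=\Pr_{(x,y)}\big[\,f(z)=y\text{ for all }z\in B(x,\varepsilon)\,\big].$$

**Definition 2.2 (Task).** A task is a rational radius $R>0$ together with a circuit that turns uniform bits into an example $(x,y)$. Its size is the largest of the circuit size, $d(b+1)$ and the bit length of $R$. The task is *separable* if some function, however complex, has $\mathrm{acc}_R=1$.

**Definition 2.3 (Efficient Robustness).** $ROB_p(\alpha)$ is the following statement. There are constants $c,d_0$ such that, for every separable task of size $s$ and dimension $d\ge d_0$ and every $t\ge1$, some circuit $f$ of size at most $(st)^c$ has $\mathrm{acc}_{R/d^\alpha}(f)\ge1-1/t$.

**Interpolation.** Given circuits $A_0(u,v)$ and $A_1(u,v)$, call $u$ *$y$-accepted* if $A_y(u,v)=1$ for some $v$. The pair is *disjoint* if no $u$ is both 0-accepted and 1-accepted. An *interpolant* (Craig, 1957) is a circuit that outputs $y$ on every $y$-accepted $u$.

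**Definition 2.4 (Polynomial Interpolation).** Polynomial interpolation holds if, for some constant $c$, every disjoint pair of total size $n$ has an interpolant of size at most $n^c$.

Polynomial interpolation implies $NP\cap coNP\subseteq P/poly$ (Mundici, 1984) and $UP\subseteq P/poly$ (Schöning and Torán, 2007).

**One-Way Functions.** Since $ROB_p(\alpha)$ concerns all circuits, the matching notion of one-wayness is non-uniform and holds on infinitely many lengths.

**Definition 2.5 (One-Way Functions).** One-way functions exist if there are circuits $F_n$ of size $\mathrm{poly}(n)$, for $n$ in an infinite set, such that every polynomial-size circuit family inverts $F_n$ on a random input with negligible probability along that set.

## 3 A Worst-Case Source of Adversarial Examples

In this section we show that, below the threshold, robust classification and interpolation are the same problem. All proofs are in the appendices.

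### 3.1 Intuition

The argument rests on three observations.

- Being close to an example of class $y$ is an $\exists$ statement. A robust classifier separates two such statements, so it is an interpolant.
- Robust accuracy averages over examples, but applies a $\forall$ quantifier to perturbations. A worst-case instance can therefore be stored in the perturbation.
- If the classes are cosets of a linear code, a perturbed example is a uniform word with a given syndrome. It can be sampled without knowing the perturbation.

We thus look for a code in which a witness for $u$ becomes a light error pattern whose syndrome depends only on $u$. The difficulty is to keep the two classes far apart. Even sums of very many error patterns, including malformed ones, must not connect them.

### 3.2 Preliminaries

We write $|e|$ for Hamming weight. The next theorem provides the code.

**Theorem 3.1 (Disjoint pairs embed into linear codes).** *Fix a rational $\delta\in(0,1)$. Given circuits $A_0,A_1$ of total size at most $n$, one can compute in time $\mathrm{poly}(n)$ a length $N\ge n$, a binary matrix $H$ with $N$ columns, a linear map $\lambda:\mathbb F_2^N\to\mathbb F_2$ and a circuit $\mathrm{syn}$. The length depends only on $\delta$, $n$ and the length of $u$. With $C_y=\{c:Hc=0,\ \lambda(c)=y\}$:*

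*(a) $C_1$ is nonempty.*

*(b) If $u$ is $y$-accepted, some $e$ has $|e|\le N^\delta$, $He=\mathrm{syn}(u)$ and $\lambda(e)=y$.*

*(c) If the pair is disjoint, every $c\in C_1$ has $|c|>N^{1-\delta}$.*

### 3.3 Complexity of Robust Classifiers

We can now state the main result.

**Theorem 3.2 (Below the threshold, efficient robustness is equivalent to interpolation).** *Let $\alpha<\kappa$. Then $ROB_p(\alpha)$ holds if and only if polynomial interpolation holds.*

If polynomial interpolation holds, the proof gives efficient classifiers with $\mathrm{acc}_{R/2}=1$, and with $\mathrm{acc}_R=1$ when $p$ is an integer or $\infty$. If it fails, robustness fails completely.

**Corollary 3.3.** *Let $\alpha<\kappa$ and suppose that polynomial interpolation fails, as it does if $NP\cap coNP\not\subseteq P/poly$ or $UP\not\subseteq P/poly$. Then there is a sequence of separable tasks, with uniform labels and sizes $s\to\infty$, such that:*

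*(i) polynomial-size circuits classify clean examples perfectly;*

*(ii) for every polynomial-size family of classifiers, some polynomial-size attack of radius $R/d^\alpha$ lowers the accuracy to at most $1/2+s^{-\omega(1)}$.*

**Corollary 3.4.** *For $p=\infty$ and $\alpha<1/2$, these tasks can be chosen so that examples with different labels are always at distance $1$, while the attacks have radius $d^{-\alpha}$.*

### 3.4 Relevance of the Result and Related Work

**Theoretical Relevance.** Bubeck et al. (2018a) proved a statistical query lower bound for robust learning, and asked where the problem lies among other hardness assumptions. Bubeck et al. (2018b) gave a separation based on factoring, and Gourdeau et al. (2019) gave one based on the hardness of ordinary PAC learning. Worst-case hardness is known when the output model is restricted, for example to polynomial threshold functions (Awasthi et al., 2019) or to a given ReLU architecture (Marro and Lombardi, 2023).

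The closest work is that of Degwekar et al. (2019). Their tasks without efficient robust classifiers either are not efficiently samplable, or assume one-way functions or the average-case hardness of noisy decoding. They already use a code and one of its cosets as the two classes. To our knowledge, **Theorem 3.2 is the first necessary and sufficient assumption for such tasks under the standard definition of robustness**. It also shows what an unconditional win-win theorem below the threshold would entail: a construction of one-way functions from the worst-case hardness of an arbitrary problem in $NP\cap coNP$.

Theorem 3.1 is related to the nearest codeword problem. Arora et al. (1997) proved constant-factor hardness, OpenAI (2026) obtained a polynomial factor, and Song (2026) reached $N^{1-\delta}$. That exponent, and the idea of encoding assignments by power sums, belong to this line of work. We need more than those theorems state. One code must serve all exponentially many $u$, as in decoding with preprocessing (Bruck and Naor, 1990), and its two classes must stay far apart whenever the pair is disjoint. We therefore give a complete construction. It also uses the digit expansion of Parvaresh and Vardy (2005) and Guruswami et al. (2009), and the syndrome identities of BCH decoding (Peterson, 1960).

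**Empirical Relevance.** Defenses are typically broken by attacks adapted to each of them (Tramèr et al., 2020). Corollary 3.3 has the same order of quantifiers. Its attacks are efficient and use one fixed error pattern per class, but the patterns depend on the classifier. Our tasks are synthetic, so we make no claim that natural data behaves in this way.

## 4 Where Cryptography Becomes Necessary

At the threshold, the ideal radius leaves room for random noise that masks every permitted perturbation. The worst case over perturbations then reduces to an average case.

**Theorem 4.1 (From the threshold onwards, hardness is equivalent to cryptography).** *Let $\alpha\ge\kappa$. Then $ROB_p(\alpha)$ holds if and only if one-way functions do not exist.*

The win-win direction extends to imperfect ideal classifiers.

**Corollary 4.2.** *Let $\alpha>\kappa$ and suppose that one-way functions do not exist. Consider a task of size $s$ and sufficiently large dimension on which some function has $\mathrm{acc}_R\ge1-\eta$. Then, for every $t\ge1$, a circuit of size $\mathrm{poly}(s,t)$ has $\mathrm{acc}_{R/d^\alpha}\ge1-20\eta-1/t$.*

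These proofs combine known tools. Hardness from one-way functions is essentially due to Degwekar et al. (2019). The converse applies randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) to an inverter for the noisy sampler. The same geometry underlies the limit on lattice hardness of Goldreich and Goldwasser (2000). Theorem 3.2 shows that **the exponent $\kappa$ cannot be lowered**, unless every failure of polynomial interpolation yields one-way functions.

## 5 The Same Threshold in Learning

We now assume that a small robust classifier exists and ask whether one can be found.

**Definition 5.1 (Efficient Robust Learning).** $LEARN_p(\alpha)$ states that there are a constant $d_0$ and a randomized algorithm with the following property. The algorithm receives $d\ge d_0$, $b$, $R$, $s$ and $t$, where $s$ bounds $d(b+1)$ and the bit length of $R$. It also receives independent examples from any distribution on which some circuit of size $s$ has $\mathrm{acc}_R=1$. It runs in time $\mathrm{poly}(s,t)$ and, with probability at least $2/3$, outputs a circuit with $\mathrm{acc}_{R/d^\alpha}\ge1-1/t$.

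**Theorem 5.2 (Robust learning has the same threshold).**

*(a) For $\alpha<\kappa$, $LEARN_p(\alpha)$ holds if and only if $NP=RP$.*

*(b) For $\alpha\ge\kappa$, $LEARN_p(\alpha)$ holds if and only if Boolean circuits are improperly PAC learnable in polynomial time.*

**Corollary 5.3.** *The hardness in (a) holds even if the learner is given a polynomial-size sampler for the data and only needs expected robust accuracy $1/2+1/\mathrm{poly}(s)$.*

Applebaum et al. (2008) identified barriers to proving that improper PAC learning is $NP$-hard. By Theorem 5.2, robust learning escapes these barriers below $\kappa$ and inherits them at $\kappa$. The algorithm in (b) follows the perturb-and-smooth scheme of Ashtiani et al. (2023).

## 6 Conclusion

We determined when computational limits can cause adversarial examples on separable, efficiently samplable data.

First, for a radius loss $d^\alpha$ with $\alpha<\kappa$, this happens exactly when polynomial interpolation fails. Second, for $\alpha\ge\kappa$, it happens exactly when one-way functions exist. Finally, the same exponent separates $NP$-hard robust learning from ordinary PAC learning.

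Two questions remain. Our threshold is sharp in the exponent, and does not resolve factors of $d^{o(1)}$. Moreover, when the ideal classifier may err, Corollaries 3.3 and 4.2 still apply, but we do not know whether polynomial interpolation suffices for efficient robustness below the threshold.

## A Proof Preliminaries

### A.1 Testing Distances

$\mathrm{Near}(x,z)$ denotes a polynomial-time predicate that is true when $\|x-z\|_p\le R/2$ and false when $\|x-z\|_p>R$. It is computed by approximating the norm. If $p$ is an integer or $\infty$, we can take it to be exactly $\|x-z\|_p\le R$.

### A.2 One-Way Functions

We use two standard facts. Their reductions work one security parameter at a time, so they apply along any infinite set of lengths.

**Fact A.1 (Impagliazzo and Luby, 1989).** *If one-way functions do not exist, there is a constant $c$ such that, for every circuit $S$ of size $s\ge2$ and every $t\ge1$, some randomized circuit $I$ of size at most $(st)^c$ makes $(\omega,S(\omega))$ and $(I(S(\omega)),S(\omega))$ statistically $1/t$-close for uniform $\omega$.*

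A single $c$ suffices because otherwise we could take one counterexample for each $c$ and index it by $n=st$. This would give a distributionally one-way function, and hence a one-way function.

**Fact A.2 (Håstad et al., 1999).** *If one-way functions exist, there are polynomial-size circuits $G_n:\{0,1\}^n\to\{0,1\}^{3n}$ whose outputs are indistinguishable from uniform by polynomial-size circuits, along an infinite set of $n$.*

### A.3 From Hamming Distance to $L^p$

**Lemma A.3.** *Let $\alpha<\kappa$. There is a rational $\delta\in(0,1)$ such that, for all large $N$, one can compute in polynomial time a dimension $d\in[N,2N)$, a precision $b=O(\log N)$, a radius $R$, and circuits $\Phi:\mathbb F_2^N\to X$ and $\Psi:X\to\mathbb F_2^N$ with $\Psi\circ\Phi=\mathrm{id}$ and:*

*(i) if $|c+c'|\le N^\delta$, then $\|\Phi(c)-\Phi(c')\|_p\le R/d^\alpha$;*

*(ii) if $z\in B(\Phi(c),R)$, then $|\Psi(z)+c|\le N^{1-\delta}/2$.*

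*Proof.* Let $J=N^{1-\delta}/2$.

For $p\le2$, let $d=N$, let $\Phi$ be the inclusion, and let $\Psi$ round each coordinate. A wrongly rounded coordinate has moved by at least $1/2$, so (ii) holds for $R\le J^{1/p}/2$. The distance in (i) is at most $N^{\delta/p}$.

For $p>2$, we use the Hadamard transform, as in Bubeck et al. (2018a). Pad $c$ with zeros to a length $d$ that is a power of two, and view it as a real vector. Let $U\in\{\pm1\}^{d\times d}$ satisfy $U^\top U=dI$. Set $\Phi(c)=(\mathbf 1+Uc/d)/2$, and let $\Psi(z)$ round the first $N$ entries of $\tilde c=U^\top(2z-\mathbf 1)$ to $\{0,1\}$. Then
$$\|\tilde c-c\|_2=2\sqrt d\,\|z-\Phi(c)\|_2\le2d^{1-1/p}R.$$
At most $4\|\tilde c-c\|_2^2$ entries are wrongly rounded, so (ii) holds for $R\le\sqrt J\,d^{1/p-1}/4$. The distance in (i) is at most $N^\delta d^{1/p-1}/2$.

In both cases, let $R$ be a power of two within a constant factor below its bound. The ratio of $R$ to the distance in (i) is then $\Omega(N^{(1-2\delta)/p})$ or $\Omega(N^{(1-3\delta)/2})$, respectively. For small $\delta$ and large $N$, this exceeds $d^\alpha$. ∎

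## B Proof of Theorem 3.1

We build the code in three stages. A light *table* encodes a set of field elements. A light *register* encodes a set of Boolean assignments. A *chain* of registers erases the witness one bit at a time.

### B.1 Setup

Let $m$ be the length of $u$. We may increase $n$ to any sufficiently large value. With one variable per gate, each $A_y$ becomes a system of equations
$$\sum_{0\le i\le j\le n}\gamma_{ij}w_iw_j=0$$
over $\mathbb F_2$, in $w=(w_1,\dots,w_n)$, with the convention $w_0=1$. The $y$-accepted strings are exactly the prefixes $(w_1,\dots,w_m)$ of solutions of system $y$.

Fix a constant $r$, to be chosen later. Let $h=n^r$ and $T=h^r$, and let $q$ be the least power of two above $2rhn$. Construct an extension $\mathbb F=\mathbb F_q(\theta)$ of degree $n$ over $\mathbb F_q$, which takes deterministic polynomial time (Shoup, 1990). Let $\overline{\mathbb F}$ be its algebraic closure. The elements $1,\theta,\dots,\theta^{n-1}$ are independent over $\mathbb F_2$, so
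$$\langle w\rangle=\sum_{i=1}^nw_i\theta^{i-1}$$
is injective in $w$. Lagrange interpolation gives $\beta_\xi\in\mathbb F$ such that $P(\theta)=\sum_{\xi\in\mathbb F_q}\beta_\xi P(\xi)$ for every polynomial $P$ over $\mathbb F_q$ of degree less than $q$. We use $0^0=1$.

### B.2 Tables

A table is a binary vector $e$ indexed by the pairs $(\xi,\zeta)\in\mathbb F_q\times\mathbb F_q^r$. For $a\in\{0,\dots,2h-2\}^r$, let
$$M_e(a)=\sum_{\xi,\zeta}e_{\xi,\zeta}\,\beta_\xi\,\zeta^a,\qquad\zeta^a=\prod_{i=1}^r\zeta_i^{a_i},\qquad\mathrm{val}(a)=\sum_{i=1}^ra_ih^{i-1}.$$
We impose the constraints
$$M_e(a)=M_e(a')\quad\text{whenever }\mathrm{val}(a)=\mathrm{val}(a').\tag{1}$$

For $0\le k<T$, let $\mathrm{dig}(k)$ be the vector of base-$h$ digits of $k$. Every integer in $[0,2T-2]$ is a sum of two such $k$, so it is the value of some $a$. Fix one such $a$ for each $k\le2T-2$, and set $\mu_e(k)=M_e(a)$. We also impose
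$$\mu_e(2k)=\mu_e(k)^2\quad\text{for }k<T.\tag{2}$$
Squaring is additive in characteristic two, so (1) and (2) are both $\mathbb F_2$-linear in $e$.

Let $L_e$ be the $\overline{\mathbb F}$-linear functional on polynomials of degree at most $2T-2$ with $L_e(Y^k)=\mu_e(k)$.

**Lemma B.1.** *For every $Z\in\mathbb F$ there is a table $e[Z]$ of weight $q$ that satisfies (1) and (2) and has $L_{e[Z]}(G)=G(Z)$.*

*Proof.* Let $P_i$ be the polynomial over $\mathbb F_q$ of degree less than $n$ with $P_i(\theta)=Z^{h^{i-1}}$. Let $e[Z]$ be the indicator of $\{(\xi,P_1(\xi),\dots,P_r(\xi)):\xi\in\mathbb F_q\}$. The product $\prod_iP_i^{a_i}$ has degree less than $2rhn<q$. Hence
$$M_{e[Z]}(a)=\prod_iP_i(\theta)^{a_i}=Z^{\mathrm{val}(a)},$$
which gives all the claims. ∎

**Lemma B.2.** *Let $e$ satisfy (1) and (2), with $|e|\le T/2$. Then there is a set $S\subset\overline{\mathbb F}$ with $|S|\le|e|$ such that $L_e(G)=\sum_{z\in S}G(z)$ whenever $\deg G<T$.*

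*Proof.* By (1), for $k,k'<T$,
$$\mu_e(k+k')=\sum_{\xi,\zeta}e_{\xi,\zeta}\,\beta_\xi\,\zeta^{\mathrm{dig}(k)}\zeta^{\mathrm{dig}(k')}.$$
The matrix $(\mu_e(k+k'))_{k,k'<T}$ therefore has rank at most $|e|$. A dependence among its first $|e|+1$ rows gives a nonzero polynomial $g$ of degree at most $|e|$ such that $L_e(gG)=0$ whenever $\deg G<T$. If $g$ is constant, take $S=\emptyset$.

Otherwise, define $\bar L$ on $\overline{\mathbb F}[Y]/(g)$ by applying $L_e$ to the representative of degree less than $\deg g$. Division by $g$ shows that $L_e(G)=\bar L(G)$ whenever $\deg G<T$. A representative $G=\sum_kG_kY^k$ has $\deg G^2<T$, so (2) gives
$$\bar L(G^2)=\sum_kG_k^2\,\mu_e(2k)=\bar L(G)^2.$$
By repeated squaring, $\bar L$ vanishes on nilpotent elements. It also maps idempotents to $\{0,1\}$.

By the Chinese remainder theorem, there are idempotents $E_z$, one for each distinct root $z$ of $g$, such that $G-\sum_zG(z)E_z$ is nilpotent for every $G$. Take $S=\{z:\bar L(E_z)=1\}$. ∎

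### B.3 Registers

A register has one table $e_{ij}=e_{ji}$ for each $0\le i\le j\le n$, subject to (1) and (2). Write $L_{ij}=L_{e_{ij}}$.

From now on, constraints that mention $G$ are imposed for $G=1,Y,\dots,Y^{T-2}$. By linearity, they hold for all $G\in\overline{\mathbb F}[Y]$ of degree at most $T-2$. In particular, among any $T/4$ or fewer points we may *isolate* one, by choosing $G$ equal to 1 there and 0 at the others.

We impose
$$L_{0j}(Y\cdot G)=\sum_{i=1}^n\theta^{i-1}L_{ij}(G)\quad\text{for }0\le j\le n.\tag{3}$$
The *honest register* for $w$ is $e_{ij}=w_iw_j\,e[\langle w\rangle]$. By Lemma B.1, it satisfies (1)–(3).

**Lemma B.3.** *If a register satisfies (1)–(3) and has total weight at most $T/4$, there is a set $W\subseteq\mathbb F_2^n$ with $|W|\le|e_{00}|$ such that*
$$L_{ij}(G)=\sum_{w\in W}w_iw_j\,G(\langle w\rangle)\quad\text{for all }i,j\text{ and }\deg G<T.$$

*Proof.* Let $S_{ij}$ be the sets from Lemma B.2, and let $\chi_{ij}(z)\in\mathbb F_2$ indicate whether $z\in S_{ij}$. Their union has at most $T/4$ points. Isolating a point $z$ of the union in (3) gives
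$$z\,\chi_{0j}(z)=\sum_{i=1}^n\theta^{i-1}\chi_{ij}(z)\quad\text{for }0\le j\le n.$$
We now use the independence of the powers of $\theta$.

Suppose that $\chi_{00}(z)=0$. The equation for $j=0$ gives $\chi_{i0}(z)=0$ for all $i$. The other equations then give $\chi_{ij}(z)=0$ for all $i,j$, which is impossible for a point of the union.

So $\chi_{00}(z)=1$. Put $w_i=\chi_{i0}(z)$. The equation for $j=0$ gives $z=\langle w\rangle$, and the others give $\chi_{ij}(z)=w_iw_j$. Let $W$ be the set of these $w$. ∎

### B.4 Chains

For each $y\in\{0,1\}$, chain $y$ has registers numbered $\ell=n,n-1,\dots,m$, with functionals $L^{y,\ell}_{ij}$. For each equation of system $y$, we impose
$$\sum_{i\le j}\gamma_{ij}L^{y,n}_{ij}(G)=0.\tag{4}$$
For $m<\ell\le n$, we impose
$$L^{y,\ell-1}_{00}(G)=L^{y,\ell}_{00}(G)+L^{y,\ell}_{0\ell}\big(G(Y)+G(Y+\theta^{\ell-1})\big).\tag{5}$$

Let $\pi_\ell$ set coordinate $\ell$ to zero. If register $\ell$ encodes a set $W$ as in Lemma B.3, the right side of (5) equals $\sum_{w\in W}G(\langle\pi_\ell w\rangle)$. Indeed, a point with $w_\ell=0$ contributes $G(\langle w\rangle)$, and a point with $w_\ell=1$ contributes $G(\langle w\rangle+\theta^{\ell-1})$.

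### B.5 The Code

A word $e$ consists of the two chains and $T$ extra bits, which are constrained to be equal. Define
$$\mathrm{out}(e)=\big(L^{0,m}_{00}(Y^k)+L^{1,m}_{00}(Y^k)\big)_{k\le T-2}.$$
The vector $He$ lists, in binary coordinates, the residuals of all constraints, followed by $\mathrm{out}(e)$. Let
$$\mathrm{syn}(u)=\big(0,\ (\langle(u,0)\rangle^k)_{k\le T-2}\big).$$
Fix an $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$. Let $\lambda(e)$ be $\tau(L^{1,m}_{00}(1))$ plus the first extra bit. Since $r$ is constant, all these objects can be computed in polynomial time.

**Property (a).** Set both chains to zero and all extra bits to one.

**Property (b).** Let $w$ solve system $y$ and extend $u$. In chain $y$, let register $\ell$ be the honest register for $(w_1,\dots,w_\ell,0,\dots,0)$. Set everything else to zero. All constraints hold, $He=\mathrm{syn}(u)$ and $\lambda(e)=y$. The weight is at most $(n+1)^3q$.

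**Property (c).** Suppose that $c\in C_1$ has weight at most $T/4$. Its extra bits must be zero. Lemma B.3 gives a set $W^{y,\ell}$ for each register, and these sets have at most $T/4$ elements in total. We isolate points three times.

- By (4), every element of $W^{y,n}$ solves system $y$.
- By (5), $W^{y,\ell-1}\subseteq\pi_\ell(W^{y,\ell})$. Hence every element of $W^{y,m}$ has the form $(u,0)$, with $u$ $y$-accepted.
- Since $\mathrm{out}(c)=0$, we have $W^{0,m}=W^{1,m}$.

Finally, $\lambda(c)=1$ says that $|W^{1,m}|$ is odd. So some $u$ is both 0-accepted and 1-accepted, and the pair is not disjoint.

**Parameters.** We have $q=\Theta(n^{r+1})$, and therefore
$$n^{(r+1)^2}\le N=O(n^{(r+1)^2+3}),\qquad(n+1)^3q=O(n^{r+4}),\qquad T/4=n^{r^2}/4.$$
Choose $r$ such that $(r+4)/(r+1)^2<\delta$ and $r^2/((r+1)^2+3)>1-\delta$. For large $n$, we get $(n+1)^3q\le N^\delta$ and $T/4\ge N^{1-\delta}$. ∎

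## C Proof of Theorem 3.2

### C.1 Interpolation Implies $ROB_p(\alpha)$

Given a separable task, let $A_y(z,\omega)$ check three conditions: $z\in X$, the sampler on coins $\omega$ outputs an example $(x,y)$ with label $y$, and $\mathrm{Near}(x,z)$ holds. These circuits have polynomial size.

A function with $\mathrm{acc}_R=1$ equals $y$ on every $y$-accepted point, so the pair is disjoint. Every interpolant has $\mathrm{acc}_{R/2}=1$, and has $\mathrm{acc}_R=1$ if $\mathrm{Near}$ is exact. For large $d$ we have $R/d^\alpha\le R/2$, so $ROB_p(\alpha)$ holds.

### C.2 $ROB_p(\alpha)$ Implies Interpolation

Take $\delta$ from Lemma A.3, and apply Theorem 3.1 to a disjoint pair of size $n$, padded if necessary. Consider the task that draws a uniform label $y$ and a uniform $c\in C_y$, and outputs $(\Phi(c),y)$. It has size $\mathrm{poly}(n)$.

The task is separable. If $B(\Phi(c),R)$ and $B(\Phi(c'),R)$ met for some $c\in C_0$ and $c'\in C_1$, Lemma A.3(ii) would give $|c+c'|\le N^{1-\delta}$. This contradicts Theorem 3.1(c).

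A *sparse attack* is given by two words $e_0,e_1$ of weight at most $N^\delta$. It moves $\Phi(c)$ to $\Phi(c+e_{\lambda(c)})$. It has polynomial size and, by Lemma A.3(i), radius at most $R/d^\alpha$.

**Lemma C.1.** *If a circuit $f$ of size at most $Q$ has accuracy at least $1/2+1/Q$ under every sparse attack, then the pair has an interpolant of size $\mathrm{poly}(n,Q)$.*

*Proof.* Let
$$a_y=\min_{|e|\le N^\delta}\ \Pr_{c\in C_y}[f(\Phi(c+e))=y].$$
The hypothesis says that $a_0+a_1\ge1+2/Q$.

On input $u$, use Gaussian elimination to draw a uniform $c'$ with $Hc'=\mathrm{syn}(u)$ and $\lambda(c')=0$, and evaluate $f(\Phi(c'))$. If there is no such $c'$, output 0.

Suppose that $u$ is $y$-accepted, and let $e$ be given by Theorem 3.1(b). The set from which $c'$ is drawn is exactly $e+C_y$, which is nonempty by (a). So the outcome is $y$ with probability at least $a_y$.

The probability of outcome 1 is thus at least $a_1$ on 1-accepted inputs, and at most $1-a_0\le a_1-2/Q$ on 0-accepted inputs. Repeat the experiment $O(nQ^2)$ times, and compare the frequency of 1 with the hardwired threshold $a_1-1/Q$. By Hoeffding's inequality, the error on each accepted $u$ is less than $2^{-n}$. Some fixed choice of coins therefore works for all of them. ∎

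Applying $ROB_p(\alpha)$ with $t=4$ gives such an $f$ with $Q=\mathrm{poly}(n)$. This proves the theorem. ∎

### C.3 Proof of Corollary 3.3

Take disjoint pairs of sizes $n\to\infty$ whose smallest interpolants have size $n^{\omega(1)}$, and build the tasks of Section C.2. The circuit $\lambda\circ\Psi$ gives (i). If (ii) failed, Lemma C.1 would give polynomial-size interpolants for infinitely many of the pairs. ∎

### C.4 Proof of Corollary 3.4

We only change the embedding. Pad words to a length $N'<2N$ that is a power of two, and let $U$ be the Hadamard matrix. Let $D$ be the largest power of two with $D\le N^{(1-\delta)/2}$.

Let $\psi(x)$ be $8\,\mathrm{dist}(x,\mathbb Z)-1/2$, clipped to $[0,1]$. It is 0 when $\mathrm{dist}(x,\mathbb Z)\le1/16$ and 1 when $\mathrm{dist}(x,\mathbb Z)\ge3/16$. For an integer $a$, set
$$\Gamma(a)=\Big(\psi\big(a/(2^{i+2}D)+j/8\big)\Big)_{0\le i\le\log_2N',\ 0\le j<8}.$$
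This map is $2/D$-Lipschitz into $L^\infty$.

Suppose that $D\le|a-a'|\le N'$. For some $i$, the scaled difference $|a-a'|/(2^{i+2}D)$ lies in $[1/4,1/2)$. For some $j$, the argument of $\psi$ at $a$ is within $1/16$ of an integer. That coordinate is 0 at $a$ and 1 at $a'$.

Let $\Phi'(c)$ consist of the vectors $\Gamma((Uc)_i)$, followed by $c/D$. This map is efficiently computable and invertible, with dimension $d=O(N\log N)$ and precision $O(\log N)$.

If $c$ and $c'$ have different labels, then $\|U(c-c')\|_2^2>N'N^{1-\delta}$. Some entry of $U(c-c')$ thus exceeds $D$ in absolute value, and $\|\Phi'(c)-\Phi'(c')\|_\infty=1$. A sparse attack has radius at most $2N^\delta/D$, which is below $d^{-\alpha}$ for small $\delta$ and large $N$. The proof of Lemma C.1 is unchanged. ∎

## D Proof of Theorem 4.1

### D.1 Smoothing

Let $\alpha\ge\kappa$, $d\ge64$ and $\varepsilon=R/d^\alpha\le R/8$. Let $\rho$ round each coordinate to the nearest value allowed in $X$. For $x\in X$, we have $\|\rho(x+v)-x\|_p\le2\|v\|_p$.

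A standard Gaussian vector has expected $L^p$ norm $O(d^{1/p}\sqrt{\log d})$. By Markov's inequality, there is a power of two $\sigma=\Theta(R/(d^{1/p}\sqrt{\log d}))$ such that $g\sim\mathcal N(0,\sigma^2I)$ has $\|g\|_p\le R/8$ with probability at least $9/10$. The point $\rho(x+g)$ can be sampled within statistical distance $\nu$ in time $\mathrm{poly}(s,\log(1/\nu))$.

If $\|v\|_p\le\varepsilon$, then $\|v\|_2\le\varepsilon d^{\kappa-1/p}$. Hence, for a constant $C$,
$$\exp(\|v\|_2^2/\sigma^2)\le\Lambda:=\exp\big(Cd^{2(\kappa-\alpha)}\log d\big).$$
Note that $\Lambda\le d^C$, and that $\Lambda\to1$ if $\alpha>\kappa$.

For a randomized circuit $f_0$, let
$$\mathrm{err}(x,y)=\Pr\big[\mathrm{Near}(x,\rho(x+g))\text{ and }f_0(\rho(x+g))\ne y\big].$$

**Lemma D.1.** *From $f_0$ one can build in randomized polynomial time a deterministic circuit $f$ that, with probability at least $0.99$, satisfies $1-\mathrm{acc}_\varepsilon(f)\le9\Lambda\,\mathbb E[\mathrm{err}(x,y)]$.*

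*Proof.* Let $z=x+v\in B(x,\varepsilon)$. If $\|g\|_p\le R/8$, then $\|\rho(z+g)-x\|_p\le R/2$, so $\mathrm{Near}(x,\rho(z+g))$ holds. The likelihood ratio of $v+g$ with respect to $g$ has second moment $\exp(\|v\|_2^2/\sigma^2)\le\Lambda$. By Cauchy–Schwarz,
$$\Pr[f_0(\rho(z+g))\ne y]\le\tfrac1{10}+\sqrt{\Lambda\,\mathrm{err}(x,y)}.$$
If $\mathrm{err}(x,y)\le1/(9\Lambda)$, this is at most $13/30$. It remains at most $0.45$ with a sampler that is accurate to $1/60$.

Let $f(z)$ be the majority of $O(d(b+1))$ independent runs, whose coins are drawn once and then fixed. We have $|X|\le2^{d(b+1)}$. By Hoeffding's inequality and a union bound, with probability at least $0.99$, $f$ returns the likelier label at every $z$ where that label has probability at least $0.55$. It is then robustly correct on every example with $\mathrm{err}(x,y)\le1/(9\Lambda)$. Markov's inequality completes the proof. ∎

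### D.2 Without One-Way Functions, and Proof of Corollary 4.2

Suppose that $f^*$ has $\mathrm{acc}_R\ge1-\eta$, and let $t'=\lceil18\Lambda t\rceil$. Let $S$ be a circuit that samples $(x,y)$, and then samples $\tilde x=\rho(x+g)$ within statistical distance $1/t'$. It outputs $\tilde x$ if $\mathrm{Near}(x,\tilde x)$ holds, and $\bot$ otherwise. Take an inverter $I$ from Fact A.1 with error $1/t'$. Let $f_0(z)$ be the label generated by the coins $I(z)$.

The probability that $S$ outputs a point $\tilde x$ with $f^*(\tilde x)\ne y$ is at most $\eta$. The same bound holds for a label $y'$ resampled from the exact conditional distribution of $y$ given the output. So the probability that $S$ outputs a point and $y\ne y'$ is at most $2\eta$. Adding the errors of the inverter and the sampler gives
$$\mathbb E[\mathrm{err}(x,y)]\le2\eta+2/t'.$$

Lemma D.1 yields a circuit of size $\mathrm{poly}(s,t)$ with robust error at most $18\Lambda\eta+1/t$. Taking $\eta=0$ proves $ROB_p(\alpha)$. For $\alpha>\kappa$ and large $d$, we have $\Lambda\le10/9$, which proves Corollary 4.2.

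### D.3 With One-Way Functions

Take $G_n$ from Fact A.2. As in Naor (1991), fix $a\in\{0,1\}^{3n}$ that is not of the form $G_n(\omega)\oplus G_n(\omega')$. Such an $a$ exists because there are at most $2^{2n}$ such sums. Let $d=3n+1$ and $R=1/3$, and choose $b=O(\log n)$ with $2^{-b}\le R/d^\alpha$. For uniform $y$ and $\omega$, output
$$x=\big(G_n(\omega)\oplus ya,\ 2^{-b}y\big).$$
The classes are at distance at least 1, so the task is separable. Zeroing the last coordinate is a permitted perturbation, and it makes the two classes computationally indistinguishable. Polynomial-size circuits therefore have robust accuracy at most $1/2+o(1)$ along an infinite set of $n$, and $ROB_p(\alpha)$ fails. ∎

## E Proof of Theorem 5.2

### E.1 Making the Code Decodable

The hard tasks must now have a small robust classifier. We obtain one by concatenating the code with itself (Forney, 1966; Arora et al., 1997), and by treating detected errors as erasures. A *labelled code* is a binary linear code, split into classes $C_0,C_1$ by a linear map that is nonzero on it.

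**Lemma E.1.** *Fix a rational $\delta\in(0,1)$. From a formula $\varphi$ of size at most $n$, one can compute in polynomial time a labelled code, whose length $N'\ge n$ depends only on $n$ and $\delta$, and a decoding circuit, such that:*

- *if $\varphi$ is satisfiable, some codeword of label 1 has weight at most $N'^\delta$;*
- *otherwise, the decoder recovers the label of any codeword after at most $N'^{1-\delta}$ errors.*

*Proof.* Apply Theorem 3.1 with parameter $\delta/4$, empty $u$, $A_0=\varphi$ and $A_1=1$. Call the result $(C,\lambda)$, and let $K=\lfloor N^{1-\delta/4}/2\rfloor$. If $\varphi$ is satisfiable, adding the two words from (b) gives $e\in C_1$ with $|e|\le2N^{\delta/4}$. Otherwise the pair is disjoint, and all words in $C_1$ have weight greater than $2K$.

The level-0 code is $\mathbb F_2$, labelled by the identity. A level-$j$ codeword consists of $N$ level-$(j-1)$ codewords whose labels form a word $c\in C$. Its label is $\lambda(c)$. This is a labelled code of length $N^j$. In the satisfiable case, $e^{\otimes j}$ is a codeword of label 1 and weight $|e|^j$.

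The level-0 decoder returns its input. The level-$j$ decoder first decodes its $N$ blocks, obtaining a word in $\{0,1,\bot\}^N$. It returns $\bot$ if more than $K$ entries are $\bot$, or if no word of $C$ agrees with the remaining entries. Otherwise it finds such a word by Gaussian elimination and returns its label.

Suppose that $\varphi$ is unsatisfiable. We show by induction that a wrong bit at level $j$ requires at least $K^j$ errors, and that $\bot$ requires at least $K^{j-1}$. At level 0, a wrong bit requires one error and $\bot$ never occurs. Let $j\ge1$.

- If the answer is a wrong bit, the word found differs from the true word in more than $2K$ positions. At most $K$ of them are erased. So more than $K$ blocks returned wrong bits, which requires at least $K\cdot K^{j-1}$ errors.
- If the answer is $\bot$, either some block returned a wrong bit, or $j\ge2$ and more than $K$ blocks returned $\bot$. Both cases require at least $K^{j-1}$ errors.

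Take $j=\lceil4/\delta\rceil$ and $N'=N^j$. For large $N$, we have $(2N^{\delta/4})^j\le N'^\delta$ and $K^{j-1}=\Omega(N'^{1-\delta/2})>N'^{1-\delta}$. ∎

### E.2 Hardness in Part (a), and Proof of Corollary 5.3

Take $\delta$ from Lemma A.3. Let $\varphi_0,\varphi_1$ be formulas, exactly one of which is satisfiable. Let $C^0,C^1$ be their codes from Lemma E.1, of common length $N'$. Apply Lemma A.3 with length $2N'$. Consider the distribution that draws a uniform $y$ and a uniform $c\in C^0_y\times C^1_y$, and outputs $(\Phi(c),y)$.

We can construct its sampler in polynomial time. Moreover, a circuit of known polynomial size has $\mathrm{acc}_R=1$. It applies $\Psi$, which leaves at most $(2N')^{1-\delta}/2\le N'^{1-\delta}$ errors, and then decodes the half that belongs to the unsatisfiable formula.

Run the learner to obtain $f$. Draw a uniform bit $\beta$ and a uniform $c\in C^0_{1\oplus\beta}\times C^1_\beta$, and output $f(\Phi(c))\oplus\beta$.

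- If $\varphi_0$ is satisfiable, adding its light codeword to the first half of $c$ gives a uniform example of label $\beta$.
- If $\varphi_1$ is satisfiable, adding its light codeword to the second half gives a uniform example of label $1\oplus\beta$.

In both cases, $\Phi(c)$ is within $R/d^\alpha$ of that example. The output is therefore the index of the satisfiable formula with probability at least $\mathbb E[\mathrm{acc}_{R/d^\alpha}(f)]$. This is at least $0.6$ under $LEARN_p(\alpha)$ with $t=10$, and at least $1/2+1/\mathrm{poly}(s)$ in the setting of Corollary 5.3. A majority vote over polynomially many repetitions makes the error exponentially small.

We finish with the self-reduction of Selman (1979). Given a formula, fix its variables one at a time, using the above procedure to choose between the two restrictions. The learner is always stopped at its time bound, and any invalid output is replaced by a constant classifier. If exactly one restriction is satisfiable, we choose it with high probability. If both are, either choice is correct. Accept if the final assignment satisfies the formula. This puts SAT in $RP$.

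### E.3 The Algorithm in Part (a)

Draw $O(ts\log s)$ examples $(x_i,y_i)$. Search for a circuit $f$ of size at most $s$ such that $f(z)=y_i$ for all $i$ and all $z\in X$ with $\mathrm{Near}(x_i,z)$. Such a circuit exists by assumption.

This is the $\exists\forall$ formulation of robust training of Marro and Lombardi (2023), and it can be solved bit by bit with a $\Sigma_2^P$ oracle. If $NP=RP$, the Polynomial Hierarchy is contained in $BPP$ (Zachos, 1988), so the search takes randomized polynomial time.

There are $2^{O(s\log s)}$ candidate circuits. A circuit that violates the condition with probability greater than $1/t$ on a random example survives $k$ examples with probability at most $e^{-k/t}$. By a union bound, with probability at least $9/10$ every surviving circuit has $\mathrm{acc}_{R/2}\ge1-1/t$. This proves $LEARN_p(\alpha)$.

### E.4 Part (b)

With $b=0$ and $R=1/2$, all balls are singletons. After padding the dimension to $d_0$, $LEARN_p(\alpha)$ therefore gives a PAC learner for circuits.

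Conversely, suppose that we have a PAC learner. Replace each example $(x,y)$ by $(\rho(x+g),y)$, using a sampler accurate to $1/(18\Lambda t)$. Discard the example unless $\mathrm{Near}(x,\rho(x+g))$ holds. Each example is kept with probability greater than $4/5$, and those kept are labelled correctly by the robust circuit of size $s$.

Run the PAC learner on them with error $1/(18\Lambda t)$ and confidence $9/10$. Its output $f_0$ then has $\mathbb E[\mathrm{err}(x,y)]\le1/(9\Lambda t)$. Lemma D.1 gives a circuit with robust error at most $1/t$, with overall probability at least $2/3$. Since $\Lambda\le d^C$, the running time is polynomial. ∎
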